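# Quadratic loss estimation under sign constraints: when the critical dimension disappears

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,I_p)$. Without constraints, the uniform-prior Bayes estimator of the loss $\|X-\theta\|^2$ is admissible if and only if $p\le4$. We ask whether this threshold survives when $s\ge1$ components of $\theta$ are nonnegative. The answer depends on the point estimator. For the restricted maximum likelihood estimator, the uniform-prior Bayes loss estimator is again admissible if and only if $p\le4$. For the posterior mean it is admissible in every dimension, and it is also minimax when $s=1$. More generally, let $\theta$ lie in a closed convex cone with nonempty interior, other than $\mathbb R^p$, with prior $(1+\|\theta\|^2)^{k/2}$. The posterior variance is admissible for the loss of the posterior mean if and only if $k\le\nu+2$, where $\nu$ is the degree of the positive homogeneous harmonic function vanishing on the boundary of the cone. For $s$ sign constraints, $\nu=s$.

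**Résumé.** On observe $X\sim N_p(\theta,I_p)$, où $s\ge1$ composantes de $\theta$ sont positives ou nulles. Sous la loi a priori uniforme, l'estimateur bayésien du coût du maximum de vraisemblance est admissible si et seulement si $p\le4$. Celui du coût de la moyenne a posteriori est admissible en toute dimension, et minimax si $s=1$.

**Key words:** Loss estimation; Admissibility; Restricted parameter space; Posterior variance; Harmonic function; Minimaxity.

**AMS 2010 Mathematics Subject Classification:** 62C15; 62C10; 62C20.

## 1. Introduction

Let $X\sim N_p(\theta,I_p)$ with $\theta\in\Theta$, and let $\delta(X)$ estimate $\theta$. A loss estimator $\lambda(X)$ reports the value of $L=\|\delta(X)-\theta\|^2$ and is judged by
$$R(\lambda,\delta,\theta)=E_\theta\big[(\lambda(X)-L)^2\big].$$
It is admissible if no other loss estimator has risk at most as large throughout $\Theta$ and smaller somewhere.

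For $\Theta=\mathbb R^p$ and $\delta(X)=X$, Johnstone (1988) proved that the constant $p$ is admissible exactly when $p\le4$. Lele (1993) gave sufficient conditions for a posterior expected loss to be admissible, and Fourdrinier and Strawderman (2003) gave sufficient conditions for it to be inadmissible. Fourdrinier and Wells (2012) survey the subject. Ouassou and Rachdi (2013) moved the problem to
$$\Theta_s=\mathbb R_+^s\times\mathbb R^{p-s},\qquad 1\le s\le p .$$
They derived the unbiased loss estimator for the restricted maximum likelihood estimator $\delta_0$ and for its shrinkage modifications, and sought conditions for improving on it.

Their setting raises a question that we have not seen asked: *does Johnstone's threshold survive a sign constraint?* In point estimation the constraint changes nothing. By Brown's (1971) criterion, the uniform-prior posterior mean is admissible on $\Theta_s$, as on $\mathbb R^p$, exactly when $p\le2$.

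The constant $p$ is both unbiased and Bayes for the uniform prior. On $\Theta_s$ these two properties lead to different estimators. The unbiased estimator for $\delta_0$ is inadmissible in every dimension for an elementary reason (Remark 1), so we study the Bayes estimator.

In Section 2 we show that the threshold survives for $\delta_0$, and for a class of coordinatewise rules whose graph has a corner. The corner is used to build the dominating estimator.

In Section 3 we show that the threshold disappears for the posterior mean, which is the estimator of Katz (1961) applied to each constrained coordinate. A single sign constraint thus removes the Stein effect from any number of free coordinates. This follows from a sharp result for power priors on convex cones. For $s=1$ we also prove minimaxity. Two technical proofs are deferred to the Appendix.

## 2. The Gaussian model with sign constraints

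Throughout, $\Theta\ne\mathbb R^p$ is a closed convex cone with nonempty interior, and $\bar x$ is the projection of $x$ on $\Theta$. We fix a ball $B\subset\Theta\cap\{\|u\|\le1\}$. We write $\varphi$ for the standard normal density in any dimension and $\Phi$ for the univariate distribution function. We put $\langle x\rangle_S=(S^2+\|x\|^2)^{1/2}$ and $\langle x\rangle=\langle x\rangle_1$. The positive constants $c,C$ may change from line to line. They never depend on $x$, $\theta$, or the tuning parameters $S,T,\tau$ below.

### 2.1. Differences in risk

Let $\pi>0$ be a prior density on $\Theta$, possibly improper, with $\log\pi$ Lipschitz. Its marginal, posterior mean and total posterior variance are
$$m(x)=\int_\Theta\varphi(x-\theta)\pi(\theta)\,d\theta,\qquad \delta_\pi=x+\frac{\nabla m}{m},\qquad V_\pi=\operatorname{div}\delta_\pi .$$
For a point estimator $\delta$, put $b=\delta_\pi-\delta$. The Bayes estimator of its loss is $\lambda=V_\pi+\|b\|^2$. We always assume that $\|b(x)\|\le C(1+\|x-\bar x\|)$.

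**Lemma 1.** *Let $G_\theta(x)=\varphi(x-\theta)/m(x)$. For $x\in\mathbb R^p$ and $\theta\in\Theta$, we have $\nabla G_\theta=(\theta-\delta_\pi)G_\theta$ and*
$$(L-\lambda)G_\theta=\Delta G_\theta+2\,b\cdot\nabla G_\theta,\tag{1}$$
$$\|\delta_\pi(x)-\theta\|^2+L+\lambda(x)\le C(1+\|x-\theta\|)^2.\tag{2}$$
*In particular, $\lambda$ has bounded risk.*

*Proof.* Differentiation gives the gradient and $\Delta G_\theta=(\|\theta-\delta_\pi\|^2-V_\pi)G_\theta$. Since $L=\|\theta-\delta_\pi+b\|^2$, (1) follows. As $\theta+B\subset\Theta$,
$$m(x)\ge c\,\pi(\theta)e^{-(1+\|x-\theta\|)^2/2}.\tag{3}$$
Also $\int_\Theta e^{\|x-t\|^2/4}\varphi(x-t)\pi(t)\,dt\le C\pi(\theta)e^{C\|x-\theta\|}$. By Jensen's inequality, the posterior mean of $\|x-t\|^2$ is therefore at most $C(1+\|x-\theta\|)^2$. This gives (2). □

For an integrable $f>0$ on $\Theta$, define
$$M_f(x)=\int_\Theta\varphi(x-\theta)f(\theta)\,d\theta,\qquad Q_f(x)=\int_\Theta(L-\lambda)\varphi(x-\theta)f(\theta)\,d\theta,\qquad J(f)=\int\frac{Q_f^2}{M_f}\,dx .$$
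The next lemma is the method of Blyth (1951), which Johnstone and Lele also use.

**Lemma 2.** *Every loss estimator $\lambda'$ satisfies*
$$\int R(\lambda',\delta,\theta)f\,d\theta\ge\int R(\lambda,\delta,\theta)f\,d\theta-J(f).$$
*If $J(f_n)/\inf_Bf_n\to0$ for some sequence $(f_n)$, then $\lambda$ is admissible.*

*Proof.* We may suppose that $\lambda'=\lambda+h$ has finite integrated risk. The integrated risk difference is $\int(h^2M_f-2hQ_f)$. It is at least $-J(f)$, and also at least $\frac12\int h^2M_f-2J(f)$. If $\lambda'$ is as good as $\lambda$, we get $\int h^2M_{f_n}\le4J(f_n)$. Since $M_{f_n}(x)\ge\inf_Bf_n\int_B\varphi(x-\theta)d\theta$, this forces $h=0$ almost everywhere. □

We shall twice use the following consequence of the Cauchy–Schwarz inequality:
$$|Q(x)|\le\int_\Theta e^{C\|x-\theta\|}\omega(\theta)f(\theta)\varphi(x-\theta)\,d\theta\quad\Longrightarrow\quad\int\frac{Q^2}{M_f}\le C'\int_\Theta\omega^2f.\tag{4}$$

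### 2.2. Loss estimation for the maximum likelihood estimator and related rules

Take $\Theta=\Theta_s$, $\pi\equiv1$ and
$$\delta(x)=(d(x_1),\dots,d(x_s),x_{s+1},\dots,x_p).$$
We assume that
$$d\text{ is continuous},\qquad d(x)=O(|x|)\ \text{ as }x\to-\infty,\qquad d(x)-x=O(x^{-3})\ \text{ as }x\to+\infty.\tag{5}$$
The choice $d(x)=x^+$ gives $\delta_0$, and Katz's rule $d_K(x)=x+\varphi(x)/\Phi(x)$ gives $\delta_\pi$. In this subsection $b$ denotes the scalar function $d_K-d$. The Bayes loss estimator is
$$\lambda_d(x)=p-s+\sum_{i\le s}\big(d_K'(x_i)+b(x_i)^2\big).$$
For $\delta_0$ it equals $p+\sum_{i\le s}\{(x_i^-)^2-|x_i|\varphi(x_i)/\Phi(x_i)\}$.

We say that $d$ has a *corner* at $x_0$ if it is $C^6$ on each of two closed intervals adjacent at $x_0$, and $\Lambda=d'(x_0+)-d'(x_0-)\ne0$.

**Theorem 1.** *Let $1\le s\le p$ and assume (5).*

1. *If $p\le4$, then $\lambda_d$ is admissible on $\Theta_s$.*
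2. *If $p\ge5$ and $d$ has a corner, then $\lambda_d$ is inadmissible on $\Theta_s$.*

*In particular, for $\delta_0$ the estimator $\lambda_d$ is admissible if and only if $p\le4$.*

*Proof.* Write $Z=X-\theta$ and $L-\lambda_d=\sum_i\varepsilon_i$, where $\varepsilon_i$ depends only on $(x_i,\theta_i)$. For $i>s$ we have $\varepsilon_i=Z_i^2-1$. For $i\le s$, put $G_i(x)=\varphi(x-\theta_i)/\Phi(x)$. Lemma 1 in dimension one gives
$$\varepsilon_i\,\varphi(x_i-\theta_i)=\big[\Phi\,(G_i''+2bG_i')\big](x_i),\qquad|\varepsilon_i|\le C(1+|Z_i|)^2.\tag{6}$$

**Part 1.** For $0\le\tau\le\frac12$ and $T\ge1$, let
$$f(\theta)=\langle\theta\rangle^{-\tau}(1+\|\theta\|^2/T^2)^{-p},\qquad\omega(\theta)=\tau\langle\theta\rangle^{-2}+\langle\theta\rangle_T^{-2}.$$
The logarithms of $f$ and $\omega$ are uniformly Lipschitz. Moreover $|\partial_if|\le C|\theta_i|\,\omega f$ and $\|\nabla^2f\|\le C\omega f$.

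In $Q_f(x)$, expand $f$ to first order about $\bar x$. The constant term contributes zero. The posterior coordinates are independent, so the linear term contributes
$$m(x)\sum_{i\le s}\partial_if(\bar x)\,(d_K''+2b\,d_K')(x_i).$$
By (5), $x^+|d_K''+2bd_K'|(x)$ is bounded. Hence this contribution is at most $Cm(x)(\omega f)(\bar x)$ in absolute value. The Taylor remainder of $f$ is at most $Ce^{C\|x-\theta\|}(\omega f)(\theta)$, since $\|\bar x-\theta\|\le\|x-\theta\|$. By (2) and (4), in every dimension,
$$J(f)\le C\int_\Theta\omega^2f.\tag{7}$$
For $p\le4$ the right side is at most $C(\tau+T^{-\tau})$. Take $\tau=1/n$ and $T=n^n$, and apply Lemma 2.

**Part 2.** Let the corner be at $x_0$. Put $z_i=x_i-x_0$ for $i\le s$, $z_i=x_i$ for $i>s$, and $r=\langle z\rangle_S$. For scalar $x\ge x_0$ define
$$\rho(x)=\exp\Big(-2\int_x^\infty b\Big),\qquad\beta(x)=(1+x-x_0)^{-2},\qquad\psi(x)=\int_{x_0}^x\frac1{\rho(t)}\int_{x_0}^t\rho\beta\;dt .$$
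Then $\rho$ is bounded above and away from zero, $\psi'$ is bounded, $\psi'(x_0)=0$, and $\psi''+2b\psi'=\beta$.

*An interior correction.* On the set $\{x_i\ge x_0\text{ for }i\le s\}$, let
$$u=r^{-2}-\mu\,r^{-3}\sum_{i\le s}\psi(x_i),\qquad\mathcal L=\Delta+2\sum_{i\le s}b(x_i)\partial_i .$$
Since $z_i|b(x_i)|\le C\beta(x_i)$ and $p\ge5$,
$$\mathcal Lr^{-2}\le-2r^{-4}+Cr^{-4}\sum_{i\le s}\beta(x_i),\qquad\mathcal L\big(r^{-3}\psi(x_i)\big)=r^{-3}\beta(x_i)+O(r^{-4}).$$
Fix $\mu>0$ small. For all large $S$ we obtain
$$\mathcal Lu\le-r^{-4}-\frac\mu2\,r^{-3}\sum_{i\le s}\beta(x_i),\qquad|u|\le Cr^{-2},\qquad\partial_iu=0\ \text{ on }\{x_i=x_0\}.\tag{8}$$

Let $w=(\rho/\Phi)1_{(x_0,\infty)}$, $W=\prod_{i\le s}w(x_i)$ and $h_0=uW$. Let $u_i,r_i$ be the values of $u,r$ at $x_i=x_0$, and let $W_i$ be $W$ without its $i$th factor. By (6), $w\,\varepsilon_i\,\varphi(x_i-\theta_i)=(\rho G_i')'$ for $x_i>x_0$. Two integrations by parts in each coordinate give
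$$E_\theta[h_0(L-\lambda_d)]=E_\theta[W\mathcal Lu]-\sum_{i\le s}\rho(x_0)G_i'(x_0)\,E_\theta[u_iW_i].\tag{9}$$

*Cancelling the boundary terms.* Choose a bounded $K$ supported on $[0,1]$ with $\int t^jK(t)\,dt=1_{\{j=1\}}$ for $0\le j\le5$. Put $\eta_i=r_i^{-1/4}$ and
$$h_i=-\frac{\rho(x_0)}{2\Lambda\Phi(x_0)}\,u_iW_i\;\eta_i^{-2}K(|z_i|/\eta_i),\qquad i\le s.$$
Fix the other coordinates and consider $q(x_i)=(L-\lambda_d)\varphi(x_i-\theta_i)$. By (6), $q'$ jumps at $x_0$ by $-2\Lambda\Phi(x_0)G_i'(x_0)$. On each side of $x_0$, nearby, $|q^{(6)}|\le Ce^{-\theta_i^2/4}(1+\|Z_{-i}\|)^2$, where $Z_{-i}$ omits the $i$th coordinate. Taylor's formula on the two sides gives
$$\int h_i\,q\,dx_i=\rho(x_0)G_i'(x_0)\,u_iW_i+O\Big(r_i^{-13/4}e^{-\theta_i^2/4}(1+\|Z_{-i}\|)^2\Big).\tag{10}$$
The main term cancels the $i$th boundary term of (9). We also have
$$\int h_i^2\,\varphi(x_i-\theta_i)\,dx_i\le Cr_i^{-4}\eta_i^{-3}e^{-\theta_i^2/4}=Cr_i^{-13/4}e^{-\theta_i^2/4}.\tag{11}$$

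*The risk.* Put $h=h_0+\dots+h_s$, $a=\langle\theta\rangle_S$ and $A=\sum_{i\le s}(1+\theta_i)^{-2}$. Note that
$$a\le Cr(1+\|Z\|),\qquad a\le Cr_i(1+\theta_i)(1+\|Z_{-i}\|).$$
Consider the event on which $|x_0|+1\le Z_i\le|x_0|+2$ for $i\le s$ and $|Z_i|\le1$ for $i>s$. It has a fixed positive probability. On it, $W\ge c$, $r\le Ca$ and $\beta(X_i)\ge c(1+\theta_i)^{-2}$. Hence (8)–(11) yield
$$E_\theta[h(L-\lambda_d)]\le-c\,(a^{-4}+a^{-3}A)+Ca^{-13/4}A,\qquad E_\theta h^2\le C(a^{-4}+a^{-13/4}A).$$
Since $a\ge S$, for large $S$ we have $E_\theta[h(L-\lambda_d)]\le-cE_\theta h^2<0$ throughout $\Theta_s$. For small $\kappa>0$, therefore,
$$R(\lambda_d-\kappa h,\delta,\theta)-R(\lambda_d,\delta,\theta)=\kappa^2E_\theta h^2+2\kappa E_\theta[h(L-\lambda_d)]<0$$
for every $\theta\in\Theta_s$. □

**Remark 1.** With no constrained coordinate, the same proof recovers Johnstone's theorem. For $s\ge1$, the unbiased estimator of the loss of $\delta_0$ is
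$$p-s+\sum_{i\le s}\{1+(X_i^2-2)1_{[X_i<0]}\}.$$
Its coordinatewise errors are independent and centred. Replacing the first summand by its positive part strictly lowers the risk, so this estimator is inadmissible for every $p$.

## 3. The convex cone framework

We now take $\delta=\delta_\pi$, so that $b=0$ and $\lambda=V_\pi$.

The cone carries a function $H$ that is continuous on $\Theta$, positive and harmonic in the interior, zero on the boundary, and homogeneous of degree $\nu\ge1$. For $p\ge2$, its restriction to the unit sphere is the first Dirichlet eigenfunction of the spherical section of $\Theta$, with eigenvalue $\nu(\nu+p-2)$. For $\Theta_s$ we have $H=x_1\cdots x_s$ and $\nu=s$.

### 3.1. Loss estimation for the posterior mean

By (1), $Q_f=m\,\Delta(M_f/m)$. Thus $J(f)$ vanishes if $M_f/m$ is harmonic. Positive harmonic functions on $\mathbb R^p$ are constant, but near a cone there are many others, with a pole outside the cone. The difficulty is that $M_f$ must come from a positive prior carried by $\Theta$. The next lemma provides such a prior, with an error of arbitrarily high order.

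**Lemma 3.** *Fix an integer $N\ge2$ and $A\ge1$. There are constants $\sigma_0\ge1$ and $C$, depending only on $\Theta,\pi,N,A$, with the following property. Let $\sigma:\mathbb R^p\to[\sigma_0,\infty)$ be $\frac12$-Lipschitz, and let $U=\{x:\|x-\bar x\|<\sigma(x)\}$. Let $F>0$ be smooth on $U$, with $\int_\Theta\pi F<\infty$ and*
$$|\partial^\alpha F|\le A\,\sigma^{-|\alpha|}F\quad\text{on }U,\qquad|\alpha|\le N+1.\tag{12}$$
*Then there is a function $f$ on $\Theta$ with $\frac12\pi F\le f\le2\pi F$ and*
$$J(f)\le C\int_U\frac{(\Delta F)^2}{F}(x)\,\pi(\bar x)\,dx+C\int_\Theta\sigma^{-N-1}\pi F .\tag{13}$$

The proof is given in the Appendix.

**Theorem 2.** *Let $\Theta\ne\mathbb R^p$ be a closed convex cone with nonempty interior, and let $\log\pi$ be Lipschitz on $\Theta$.*

1. *If $\pi(\theta)\le C\langle\theta\rangle^{\nu+2}$, then $V_\pi$ is an admissible estimator of the loss of $\delta_\pi$.*
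2. *If $\pi(\theta)\ge c\langle\theta\rangle^k$ for some $k>\nu+2$, then for small $\kappa>0$ it is dominated by $V_\pi+\kappa\,1_\Theta H^{(k-2)/\nu}/m$.*

*Proof.* **Part 1.** Fix a vector $\xi$ such that the ball of centre $\xi$ and radius $2$ lies in $\Theta$. Put $\gamma=1/(4(p+\nu))\le1/8$, and choose $N$ with $\gamma(N+1)\ge p+\nu+3$. For large $S$, let $\tau=1/S$, $T=S^S$, and
$$\sigma(x)=\langle x\rangle_S^{\gamma},\qquad y=y(x)=x+\sigma(x)\xi,\qquad\chi(r)=r^{-\tau}(1+r^2/T^2)^{-3},$$
$$F_0(y)=H(y)\|y\|^{2-p-2\nu}\chi(\|y\|),\qquad F(x)=F_0(y(x)).$$
Without the factor $\chi$, the function $F_0$ is the Kelvin transform of $H$, which is harmonic and homogeneous of degree $2-p-\nu$.

*The hypotheses of Lemma 3.* For large $S$, the function $\sigma$ is $\frac12$-Lipschitz and at least $\sigma_0$. The map $x\mapsto y$ is a diffeomorphism with Jacobian in $[\frac12,2]$, and $\langle x\rangle_S$ and $\langle y\rangle_S$ are comparable. Let $D(y)$ be the distance from $y$ to $\partial\Theta$. For $x\in U$, the ball of centre $y$ and radius $\sigma(x)$ lies in $\Theta$. Hence
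$$1\le\sigma(x)\le D(y)\le\|y\|,\qquad\langle x\rangle\le C\|y\|.$$
The interior estimates for positive harmonic functions give $|\partial^\alpha H|\le CD^{-|\alpha|}H$, and so $|\partial^\alpha F_0|\le CD^{-|\alpha|}F_0$. Also
$$|\partial^\alpha\sigma|\le C\sigma\langle x\rangle_S^{-|\alpha|}\le C\sigma^{1-|\alpha|}.$$
The chain rule gives (12) with $A$ independent of $S$. Finally, on $U$,
$$F\le C,\qquad F(x)\pi(\bar x)\le C\|y\|^{4-p}\chi(\|y\|),\tag{14}$$
so $\pi F$ is integrable.

*The Laplacian.* We have
$$\Delta F=\Delta F_0+2\nabla\sigma\cdot\nabla\partial_\xi F_0+\|\nabla\sigma\|^2\partial_\xi^2F_0+(\Delta\sigma)\,\partial_\xi F_0 .$$
Harmonicity and homogeneity of the Kelvin transform give
$$|\Delta F_0|\le C\big(\tau\|y\|^{-2}+\langle y\rangle_T^{-2}\big)F_0,\qquad y\cdot\nabla F_0=\big(2-p-\nu+\|y\|\chi'/\chi\big)F_0 .$$
Differentiating the second relation along $\xi$ shows that $y\cdot\nabla\partial_\xi F_0=O(F_0/D)$. Since $x=y-\sigma\xi$ and $\sigma\le D$, the same bound holds for $x\cdot\nabla\partial_\xi F_0$. Now $\nabla\sigma=\gamma\sigma x/\langle x\rangle_S^2$, so
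$$\frac{|\Delta F|}{F}\le C\Big(\tau\|y\|^{-2}+\langle y\rangle_T^{-2}+\frac{\sigma}{D(y)}\langle y\rangle_S^{-2}\Big).\tag{15}$$

*The two integrals in (13).* We use $(\sigma/D)^2\le(\sigma/D)^{1/2}$. The function $D^{-1/2}$ is homogeneous, and it is locally integrable on $\Theta$ because a convex set has Lipschitz boundary. By (14), (15) and polar coordinates in $y$, the first integral in (13) is at most
$$C\int_1^\infty\big(\tau^2r^{-4}+\langle r\rangle_T^{-4}\big)r^3\chi(r)\,dr+C\int_0^\infty\langle r\rangle_S^{\gamma/2-4}r^{5/2}\,dr\le C\big(\tau+T^{-\tau}+S^{(\gamma-1)/2}\big).$$
The second is at most $C\int\langle\theta\rangle_S^{-p-1}d\theta\le C/S$. Thus $J(f)\le CS^{-7/16}$.

On $B$, (12) gives
$$f\ge cF(0)=cF_0(S^\gamma\xi)\ge cS^{-\gamma(p+\nu)}=cS^{-1/4}.$$
Letting $S\to\infty$, Lemma 2 proves admissibility.

**Part 2.** Corrections of the form $v/m$ with $v$ subharmonic are due to Fourdrinier and Strawderman (2003). We take $v=1_\Theta H^{1+a}$, where $1+a=(k-2)/\nu$, so that $a>0$. Euler's relation gives $\|\nabla H\|\ge\nu H/\|x\|$. It follows that, in the sense of distributions on $\mathbb R^p$,
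$$\Delta v\ge a(1+a)\nu^2\,v/\|x\|^2.\tag{16}$$
To justify this, let $\zeta_n\ge0$ be continuous, vanish near $0$, and increase to $a(1+a)t^{a-1}$. Let $\Psi_n''=\zeta_n$ with $\Psi_n(0)=\Psi_n'(0)=0$. Then $1_\Theta\Psi_n(H)$ is $C^2$, its Laplacian on $\Theta$ is $\zeta_n(H)\|\nabla H\|^2\ge\nu^2\zeta_n(H)H^2/\|x\|^2$, and monotone convergence gives (16).

By (3), $m\ge c\langle x\rangle^k$ on $\Theta$, while $v\le C\|x\|^{k-2}$. So $v/m$ is bounded and $v^2/m\le Cv/\|x\|^2$. On $\Theta$, the function $G_\theta$, its gradient and its Laplacian have Gaussian decay. A cutoff therefore allows us to test (16) against $G_\theta$. By (1), the difference in risk is
$$\int\Big(\kappa^2\frac{v^2}{m}G_\theta-2\kappa\,v\,\Delta G_\theta\Big)dx\le\kappa\big(C\kappa-2a(1+a)\nu^2\big)\int\frac{v}{\|x\|^2}G_\theta\,dx .$$
For small $\kappa$ this is negative at every $\theta$. □

**Corollary 1.** *On $\Theta_s$ with $s\ge1$ and prior $\langle\theta\rangle^k$, the posterior variance is admissible for the loss of the posterior mean if and only if $k\le s+2$, whatever the value of $p\ge s$. In particular, under the uniform prior,*
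$$\lambda_{d_K}(X)=p-\sum_{i\le s}\frac{\varphi(X_i)}{\Phi(X_i)}\Big(X_i+\frac{\varphi(X_i)}{\Phi(X_i)}\Big)$$
*is admissible in every dimension.*

**Remark 2.** For the order restriction $\theta_1\le\dots\le\theta_p$ with $p\ge2$, we have $H=\prod_{i<j}(x_j-x_i)$. The threshold is then $k\le2+p(p-1)/2$.

**Remark 3.** For every $\epsilon>0$, the rule $d=\max(d_K,\epsilon)$ satisfies (5), has a corner, and lies within $\epsilon$ of $d_K$. By Theorem 1, an arbitrarily small uniform change of the point estimator thus restores the threshold $p\le4$.

### 3.2. Minimaxity on a half-space

**Lemma 4.** *For $X\sim N(\theta,1)$, let*
$$R_1(\theta)=E_\theta\big[\big((d_K(X)-\theta)^2-d_K'(X)\big)^2\big].$$
*Then $R_1(\theta)<2$ for $\theta\ge0$, and $R_1(\theta)\to2$ as $\theta\to\infty$.*

The proof is given in the Appendix.

**Theorem 3.** *For $s=1$ and every $p\ge1$, $\lambda_{d_K}$ is an admissible minimax estimator of the loss of the uniform-prior posterior mean. The minimax risk is $2p$.*

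*Proof.* The errors of the free coordinates are independent, centred and of variance $2$. The risk is therefore $2(p-1)+R_1(\theta_1)<2p$.

For the lower bound, take $\tau=0$ in (7), which gives $J(f)\le CT^{-4}\int f$. As $T\to\infty$, $\theta_1$ tends to infinity in probability under the normalized prior $f$. By Lemma 4, the average risk of $\lambda_{d_K}$ tends to $2p$. Lemma 2 then shows that every loss estimator has maximal risk at least $2p$. Admissibility is Corollary 1. □

## Comment

One might expect Johnstone's correction, applied to five or more free coordinates, to contradict Theorem 3. The reason it fails is the bias of the constrained coordinate. At $\theta_1=0$, the proof of Lemma 4 gives $E\varepsilon_1=1-Ed_K'>0$. Subtracting a correction of order $\|x\|^{-2}$ then costs an amount of order $\|\theta\|^{-2}$ and gains only an amount of order $\|\theta\|^{-4}$. Theorem 2 shows that no other correction succeeds. In Theorem 1, it is the corner that allows the bias to be cancelled.

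The sufficient condition $h^2+2\Delta h+4sh<0$ in Theorem 1 of Ouassou and Rachdi (2013) cannot be used to locate a threshold, because it has no positive solution when $s\ge1$. To see this, integrate it against the first Dirichlet eigenfunction of a ball whose eigenvalue is below $2s$.

We have treated only the Gaussian model with known variance, and we have proved minimaxity only for $s=1$. For $p\ge5$, our results do not classify the smooth rules $d$ other than $d_K$.

## 4. Appendix

### Proof of Lemma 3

For $\theta\in\Theta$, the set $U$ contains the ball of centre $\theta$ and radius $\sigma(\theta)/2$. For $x\in U$, the path from $x$ to $\bar x$ to $\theta$ stays in $U$ and has length at most $2\|x-\theta\|$. Hence (12) gives
$$e^{-C\|x-\theta\|}\le F(x)/F(\theta)\le e^{C\|x-\theta\|},\qquad x\in U,\ \theta\in\Theta.\tag{17}$$

*Construction of $f$.* Let $P_\theta$ be the Taylor polynomial of $F$ at $\theta$, of degree $N$. Expanding it in Hermite polynomials of $x-\theta$ gives
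$$P_\theta(x)\varphi(x-\theta)=\sum_{|\alpha|\le N}a_\alpha(\theta)\,\partial_t^\alpha\varphi(x-t)\big|_{t=\theta}.\tag{18}$$
A monomial $z^\beta$ involves only Hermite polynomials of index $\alpha\le\beta$. By (12), therefore,
$$|a_0-F|\le C\sigma^{-1}F,\qquad|a_\alpha|\le C\sigma^{-|\alpha|}F .$$
Choose bounded functions $K_\alpha$, supported in $B$, with $\int K_\alpha(u)u^\beta du=\alpha!\,1_{\{\alpha=\beta\}}$ for $|\alpha|,|\beta|\le N$. They exist because the monomials are linearly independent on $B$. With $\eta=\sigma^{-1/2}$, set
$$f(t)=\pi(t)a_0(t)+\sum_{0<|\alpha|\le N}\int_\Theta\pi(\theta)a_\alpha(\theta)\,\eta(\theta)^{-|\alpha|-p}K_\alpha\Big(\frac{t-\theta}{\eta(\theta)}\Big)d\theta .$$
Since $\theta+\eta B\subset\Theta$, the integrals vanish for $t\notin\Theta$.

For fixed $t$, the contributing values of $\theta$ lie within distance $C\eta(t)$ of $t$. At these points $\pi$, $F$ and $\eta$ are comparable to their values at $t$. Also $|a_\alpha|\eta^{-|\alpha|}\le C\eta F$ for $\alpha\ne0$. Thus $|f-\pi F|\le C\sigma_0^{-1/2}\pi F$, which gives $\frac12\pi F\le f\le2\pi F$ for large $\sigma_0$.

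*Computation of $Q_f$.* Write
$$\mathcal E(x)=\int_\Theta\sigma(\theta)^{-(N+1)/2}\pi(\theta)F(\theta)\,e^{C\|x-\theta\|}\varphi(x-\theta)\,d\theta,$$
with $C$ large enough. By (1), $Q_f(x)=\int q_x(t)f(t)\,dt$, where
$$q_x(t)=\big(\|\delta_\pi(x)-t\|^2-V_\pi(x)\big)\varphi(x-t)=m(x)\,\Delta_x\frac{\varphi(x-t)}{m(x)}.$$
By (2), the $t$-derivatives of $q_x$ of order $N+1$ are at most $Ce^{C\|x-\theta\|}\varphi(x-\theta)$ for $\|t-\theta\|\le1$. Taylor's formula gives
$$\eta^{-|\alpha|}\int K_\alpha(u)\,q_x(\theta+\eta u)\,du=\partial^\alpha q_x(\theta)+O\big(\eta^{N+1-|\alpha|}e^{C\|x-\theta\|}\varphi(x-\theta)\big).$$
Multiply by $\pi a_\alpha$, sum over $\alpha$, integrate in $\theta$, and use (18). This yields
$$Q_f(x)=\int_\Theta\pi(\theta)\,m(x)\,\Delta(P_\theta G_\theta)(x)\,d\theta+O(\mathcal E(x)).\tag{19}$$
For any smooth $g$, Lemma 1 gives
$$|m\,\Delta(gG_\theta)|(x)\le C\max_{|\alpha|\le2}|\partial^\alpha g(x)|\,(1+\|x-\theta\|)^2\varphi(x-\theta).\tag{20}$$

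Extend $F$ and its derivatives by zero outside $U$. For all $x$ and $|\alpha|\le2$, we claim that
$$|\partial^\alpha P_\theta(x)-\partial^\alpha F(x)|\le C\sigma(\theta)^{-N-1}F(\theta)e^{C\|x-\theta\|}.$$
If $\|x-\theta\|<\sigma(\theta)/2$, this follows from Taylor's formula, (12) and (17). Otherwise both terms are at most $CF(\theta)e^{C\|x-\theta\|}$, and we may multiply this bound by $(2\|x-\theta\|/\sigma(\theta))^{N+1}\ge1$.

By (20), we may therefore replace $P_\theta$ by $F$ in (19). Since $\int_\Theta\pi(\theta)G_\theta(x)\,d\theta\equiv1$, we obtain
$$Q_f=1_U\,m\,\Delta F+O(\mathcal E).$$

By (4), $\int\mathcal E^2/M_f\le C\int_\Theta\sigma^{-N-1}\pi F$. For $x\in U$, the Cauchy–Schwarz inequality, (17) and the Lipschitz property of $\log\pi$ give
$$\frac{m(x)^2}{M_f(x)}\le2\int_\Theta\varphi(x-\theta)\frac{\pi(\theta)}{F(\theta)}\,d\theta\le C\,\frac{\pi(\bar x)}{F(x)}.$$
These two bounds prove (13). □

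### Proof of Lemma 4

Put $g=\varphi/\Phi$ and $d=d_K=x+g>0$, so that $g'=-gd$ and $d'=1-gd$. Sampford (1953) proved that $0<-g'<1$ and $g''>0$. Thus $n=gd$ is decreasing with values in $(0,1)$, and $t=g/d$ is decreasing as well. At $x=0$ we have $t=1$ and $n=4\varphi(0)^2<2/3$.

With $Z=X-\theta$ and $j=g^2-g'$, the error is $Z^2-1+2Zg+j$. Square it and apply Stein's (1981) identity repeatedly. This gives $R_1(\theta)-2=E_\theta\,\Xi(X)$, where
$$\begin{aligned}\Xi&=2g'''+8g'+4g^2+6(g^2)''+4(gj)'+j^2\\&=g\big[g^3-4g^2d+9gd^2-2d^3-2(g+d)\big]\\&=g\,(g+d)\,\big(nP(t)-2\big),\qquad P(t)=\frac{t^3-4t^2+9t-2}{t(t+1)}.\end{aligned}$$
The function $\Xi$ has polynomial growth and tends to $0$ at $+\infty$, so $R_1(\theta)\to2$.

We examine the sign of $\Xi$ on three ranges.

- For $t\le1$, we have $t^3-7t^2+6t-2\le-6t^2+6t-2<0$. So $P<3$, and $n<2/3$ gives $\Xi<0$.
- For $1\le t\le3$, we have $(t-1)(t^2-5t+2)\le0$. So $P\le2$, and $\Xi<0$.
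- For $t\ge3$, the function $P(t)=t-5-2/t+16/(t+1)$ is positive, increasing and unbounded. So $nP(t)$ is decreasing in $x$, and it tends to infinity as $x\to-\infty$.

Hence $\Xi$ changes sign once, from positive to negative, at some point $x^*$. We now use the standard variation diminishing argument. For $\theta\ge0$ we have $\Xi(x)(e^{\theta(x-x^*)}-1)\le0$, and so
$$e^{\theta^2/2-\theta x^*}E_\theta\,\Xi\le E_0\,\Xi .$$
It remains to show that $R_1(0)<2$. Since $\varphi'=(g-d)\varphi$,
$$(\varphi d)'=(1-d^2)\varphi,\qquad(\varphi d^3)'=(3d^2-d^4-2gd^3)\varphi .$$
Integrating gives $E_0d^2=1$ and $E_0[d^4+2gd^3]=3$. Therefore
$$R_1(0)=E_0\big[d^4+2gd^3-2d^2+(d')^2\big]=1+E_0\big[(d')^2\big]<2.\qquad\square$$

## References

Blyth, C. R., 1951. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Brown, L. D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

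Fourdrinier, D. and Strawderman, W. E., 2003. On Bayes and unbiased estimators of loss. *Ann. Inst. Statist. Math.* **55**, 803–816.

Fourdrinier, D. and Wells, M. T., 2012. On improved loss estimation for shrinkage estimators. *Statistical Science* **27**, 61–81.

Johnstone, I., 1988. On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV* (S. S. Gupta and J. O. Berger, Eds.), **1**, 361–379.

Katz, M. W., 1961. Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* **32**, 136–142.

Lele, C., 1993. Admissibility results in loss estimation. *Ann. Statist.* **21**, 378–390.

Ouassou, I. and Rachdi, M., 2013. Quadratic loss estimation of a location parameter when a subset of its components is unknown. *Afrika Statistika* **8**, 561–575.

Sampford, M. R., 1953. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* **24**, 130–132.

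Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.
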